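# Learning Preferences with Dependent Side Information: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Browsing, search and click data can compensate for scarce purchase data. Farias and Li (2019) made this precise by treating $n$ types of interaction as slices of an $m\times m\times n$ tensor with $r$ shared latent features. Their guarantee requires the interactions between one customer and one product to be independent, although a purchase normally follows a click. We ask what side information is worth when these interactions have an arbitrary, unknown joint distribution, and we determine the minimax rates. For well-conditioned tensors they are governed by one parameter $\kappa\in[1,r]$, the *redundancy* of the slices. The average slice can be recovered with error of order $r^2/m^2+\kappa/m$, and the worst slice with error of order $r^2/m^2+\sqrt{\kappa r}/m$. For generic tensors with $n\ge r$ the redundancy is constant, so side information is worth a factor of $r$ on average and $\sqrt r$ in the worst case. The original slice learning algorithm can lose all of the latter gain, and one added thresholding step restores it. For sparse binary data on a large market, about $\sqrt r$ events per customer per slice are necessary and, ignoring computation, sufficient.

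*Keywords:* side information; slice recovery; tensor recovery; dependent noise; multilayer networks; minimax rates

## 1. Introduction

Consider a retailer with $m$ customers and $m$ products who wants to estimate purchase probabilities. With $r$ latent features, purchase data alone gives a mean squared error of order $r/m$, and a useful estimate takes about $r$ purchases per customer. Most customers buy far less.

Farias and Li (2019) proposed pooling purchases with other interactions that share the same latent features. Their *slice learning* algorithm recovers each of $n$ slices with error $O(r^2/m^2+r^2/(mn))$. Their lower bound suggests that $r/n$ purchases per customer might be enough.

### 1.1. Dependence Across Slices

The factor $1/n$ comes from averaging independent noise. In practice, a single visit to a product page can generate a search, a click, a view and a purchase. These events are strongly dependent, in a way that changes from one customer-product pair to the next.

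Farias and Li examine correlated noise in one simulation (Section E.3 of their Appendix). Perfect correlation did little damage when the slices were drawn at random, but it erased the benefit of side information when the slices were identical. This suggests our question: *how much is side information worth if nothing is assumed about dependence across slices?*

One might expect the answer to be nothing, since the noise can no longer be averaged away. But side information helps in a second way. A single interaction with a product measures one linear function of the customer's features, while several interactions can measure all $r$ of them. Dependence can concentrate the noise on some of these directions, though it cannot increase the total variance.

### 1.2. Approach and Contributions

**Minimax Rates:** We define the redundancy $\kappa$ of a tensor and prove matching upper and lower bounds in terms of it (Theorems 1 and 2). The effective number of slices is $r/\kappa$ for recovering the whole tensor, and only $\sqrt{r/\kappa}$ for recovering a specified slice. Thus dependence separates the two problems posed by Farias and Li. The table shows the case of constant redundancy.

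| | Average slice | Worst slice |
|---|---|---|
| No side information | $r/m$ | $r/m$ |
| Slice learning, dependent noise | $O(r^2/m^2+1/m)$ | $\Omega(r/m)$ |
| Minimax rate, dependent noise | $r^2/m^2+1/m$ | $r^2/m^2+\sqrt r/m$ |

**An Optimal Algorithm:** Slice learning followed by soft thresholding of each slice's residual attains both rates at constant noise level. It needs no knowledge of $\kappa$ or of the dependence, and no balance condition on the noise.

**Sparse Data:** For binary data on a sufficiently large market, we determine the minimax rates down to $\log m$ events per customer (Theorem 3). The estimator that covers this whole range is not computationally efficient.

### 1.3. Related Work

**Independent Slices:** There is a sharp theory for Tucker models (Zhang and Xia 2018) and for common subspaces of multilayer data (Arroyo et al. 2021, Lei and Lin 2023, Agterberg 2026). It takes the noise in different slices to be independent.

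**Dependent Slices:** Matrix factor models allow weak dependence along the third mode (Chen and Fan 2023). Shi et al. (2026) fit a parametric probit model to dependent network layers, with bounds that degenerate as the correlations approach one. The closest work is Agterberg et al. (2022), which allows general covariance within the rows of a matrix. Its bounds scale with the largest eigenvalue of that covariance. Here that eigenvalue can be $n$ times the entrywise variance, which cancels the gain from pooling. We know of no earlier result that establishes a gain from side slices under unrestricted dependence, or determines its size.

**Techniques:** Adding a nuclear-norm penalized residual to a feature-based fit is an idea of Chiang et al. (2015), also used by Agarwal et al. (2026). In those papers the features are observed. Ours are estimated from the same dependent data, and the analysis turns on the shape of their error. We also use an inequality of Koltchinskii et al. (2011), and Assouad's method for the lower bound.

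## 2. Model and Problem

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $m\ge3$. The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We identify a subspace with an orthonormal basis $U$ and write $P_U=UU^\top$.

The ground truth $M\in[-p,p]^{m\times m\times n}$ has slices $M^1,\dots,M^n$. We assume that its unfoldings
$$M_{(1)}=[M^1,\dots,M^n],\qquad M_{(2)}=[M^{1\top},\dots,M^{n\top}]$$
both have rank $r$, and we call their column spaces $U$ and $V$. The *learning rate* is
$$\gamma_M=\frac{r}{m^2np^2}\min\{\sigma_r^2(M_{(1)}),\sigma_r^2(M_{(2)})\}\in(0,1].$$
For $p=1$ this is the definition of Farias and Li. As they do, we regard constant $\gamma_M$ as the main case.

### 2.1. Dependent Noise

We observe $X=M+\epsilon$. The *fiber* $\epsilon_{ij}=(\epsilon^1_{ij},\dots,\epsilon^n_{ij})$ collects the noise of one customer-product pair.

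**Assumption 1 (Independent Fibers).** *The fibers are independent with mean zero. For all $i,j,k$, $\mathsf E(\epsilon^k_{ij})^2\le\sigma^2$ and $\mathsf E\|\epsilon^k\|_2^4\le\sigma^4m^2$.*

The moment conditions concern one slice at a time, so they leave the dependence within a fiber unrestricted. By Facts 1 and 2 in Section A, they hold in two important cases:

- If $\mathsf E(\epsilon^k_{ij})^4\le K^4$, they hold with $\sigma=CK$. This includes the noise of Farias and Li.
- If $X$ is binary and $mp\ge\log m$, they hold with $\sigma^2=Cp$.

### 2.2. Redundancy

For $b\in\mathbb R^m$, let
$$w(b)=\max_{a:\ a^\top M_{(1)}\neq0}\ \frac{\sum_k(a^\top M^kb)^2}{\|a^\top M_{(1)}\|^2}.$$
Then $w(e_j)$ is the largest share of any one customer feature's signal that product $j$ carries. For an average product it is $r/m$ if all interactions measure the same feature, and $1/m$ if they measure all $r$ features evenly.

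**Definition 1.** *The redundancy and the uniform redundancy of $M$ are*
$$\kappa_M=\sum_{j=1}^m w(e_j),\qquad \kappa^*_M=\min\{\operatorname{tr}\Omega:\ \Omega\succeq0,\ w(b)\le b^\top\Omega b\ \text{ for all } b\}.$$
*In each case we take the larger of the values for $M$ and for the tensor with transposed slices.*

The first quantity can be read off from singular value decompositions. The second applies the same idea to bundles of products, and we need it only for very sparse data. Both are as small as possible, up to constants, for a typical segmented market.

**Proposition 1.** *We always have $\max(1,r/n)\le\kappa_M\le\kappa_M^*\le r$, and $\kappa_M=r$ if the slices are proportional.*

*Suppose instead that customers and products each form $r$ equal segments, and that $M^k$ is constant on each pair of segments, with independent values uniform on $[0,p]$. If $n\ge C$, then with probability at least $0.99$, $\gamma_M\ge c$ and $\kappa_M^*\le C\max(1,r/n)$.*

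The proof is in Section B.

### 2.3. The Problem

We use the average-slice and worst-slice losses of Farias and Li:
$$\mathrm{MSE}(\hat M)=\frac1{nm^2}\sum_k\mathsf E\|\hat M^k-M^k\|_F^2,\qquad \mathrm{SMSE}(\hat M)=\max_k\frac1{m^2}\mathsf E\|\hat M^k-M^k\|_F^2.$$
Let $\mathcal M(\gamma,\kappa)$ be the set of tensors as above with entries in $[0,p]$, $\gamma_M\ge\gamma$ and $\kappa^*_M\le\kappa$. We seek the minimax value of each loss over this class.

## 3. A Lower Bound and the Incumbent Algorithm

We begin with the limits that dependence places on any algorithm.

**Theorem 1.** *There are universal constants $c_0,C_0>0$ with the following property. Let $n\ge C_0$, $4\le r\le m/C_0$, $0<p\le1$ and $\max(1,r/n)\le\kappa\le r$. Then every estimator satisfies*
$$\sup\mathrm{MSE}(\hat M)\ge c_0\min\Big\{p^2,\ p\Big(\frac{r^2}{m^2}+\frac\kappa m\Big)\Big\},$$
$$\sup\mathrm{SMSE}(\hat M)\ge c_0\min\Big\{p^2,\ p\Big(\frac{r^2}{m^2}+\frac{\sqrt{\kappa r}}m\Big)\Big\}.$$
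*The suprema are over $M\in\mathcal M(c_0,C_0\kappa)$ and binary $X$ with mean $M$ and independent fibers.*

The proof is in Section C. Two points deserve comment.

1. **Side information saturates.** The bounds do not depend on $n$. More slices help only by permitting a smaller $\kappa$, and that benefit ends at $n=r$.
2. **The hard slice uses few features.** In the construction, the target slice varies along only $t\approx\sqrt{\kappa r}$ of the uncertain features. The other slices concentrate their noise on those features. Informally, they then determine the target with error $\kappa r/(tm)$, while its own data gives $t/m$. The square root is where these two errors meet.

### 3.1. The Incumbent Algorithm

Slice learning takes $\hat U$ and $\hat V$ to be the top $r$ left singular vectors of $X_{(1)}$ and $X_{(2)}$, and returns $P_{\hat U}X^kP_{\hat V}$. It gives the target slice no more weight than any other. Under dependence this can cost the entire benefit of side information, even at the smallest possible redundancy.

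**Proposition 2.** *Let $p=1$, $r\ge2$, $n\ge\max(r,C)$ and $m\ge Cr$. There are a tensor with $\gamma_M\ge c$ and $\kappa^*_M\le C$, and Gaussian noise with independent fibers and variances at most one, for which slice learning has $\mathrm{SMSE}\ge cr/m$.*

The proof is in Section E.

## 4. An Algorithm for Dependent Slices

Under dependence, the total error in $\hat U$ and $\hat V$ remains small, but it may sit in a few directions. A slice that relies on those directions is damaged by the projection. Because the directions are few, the damage is nearly of low rank, and the slice's own data can repair it.

Let $\mathrm{soft}_\tau(Y)$ replace each singular value $s$ of $Y$ by $\max(s-\tau,0)$.

> **Algorithm 1: Slice Learning with Repair**
>
> **Input:** $X$, $r$, $\sigma$. Set $\tau=4\sigma\sqrt m$.
>
> 1. *Subspaces.* Let $\hat U,\hat V$ be the top $r$ left singular vectors of $X_{(1)},X_{(2)}$.
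> 2. *Projection.* Let $Y^k=P_{\hat U}X^kP_{\hat V}$.
> 3. *Repair.* Let $\hat M^k=Y^k+\mathrm{soft}_\tau(X^k-Y^k)$.
>
> **Output:** $\hat M^1,\dots,\hat M^n$.

The first two stages are those of Farias and Li. The third is needed only for the slices of interest. When $X^k$ is sparse, $X^k-Y^k$ is a sparse matrix plus a matrix of rank at most $r$, so the same iterative SVD routines apply.

## 5. Recovery Guarantees

**Theorem 2.** *Under Assumption 1, Algorithm 1 satisfies*
$$\mathrm{MSE}(\hat M)\le C\sigma^2\left[\Big(1+\frac{\sigma^2}{\gamma_Mp^2}\Big)\frac{r^2}{m^2}+\frac{\kappa_M}m\right],$$
$$\mathrm{SMSE}(\hat M)\le C\sigma^2\left[\Big(1+\frac{\sigma^2}{\gamma_M^2p^2}\Big)\frac{r^2}{m^2}+\frac1m\sqrt{\frac{\kappa_Mr}{\gamma_M}}\right].$$
*The first bound also holds without the repair stage.*

The proof is in Section D. We compare the result with Theorem 1 and with the earlier simulation.

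1. **Optimality.** When $p$, $\sigma$ and $\gamma_M$ are constants, which is the regime of Farias and Li, both bounds match Theorem 1 with no logarithmic loss. Since $\kappa_M\le\kappa_M^*$, the rates are the same under either definition of redundancy.
2. **The simulation.** For identical slices $\kappa_M=r$, and the bounds reduce to the single-matrix rate. When $\kappa_M$ is of order $r/n$, the MSE matches the Farias–Li lower bound $r^2/m^2+r/(mn)$ for *independent* noise. Dependence then costs only a constant factor on average. This agrees with the contrast they observed.

### 5.1. Sparse Data

For binary data and constant $\gamma_M$, the average customer has on the order of $mp$ events per slice. An estimate is useful when its error is small compared with $p^2$. Taking $\sigma^2=Cp$ in Theorem 2 shows that Algorithm 1 has optimal SMSE once $mp\ge\max(r^{3/2}\kappa^{-1/2},\log m)$. The bound says nothing when $mp\le r$.

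To go below this level, we replace the first stage by constrained least squares:
$$\tilde M\in\operatorname*{argmin}_{M'\in\mathcal M(\gamma,\kappa)}\|X-M'\|_F .$$
The minimum exists because the class is compact. Let $\check M$ be the result of running Stages 2 and 3, with $\sigma^2=Cp$, on the two subspaces of $\tilde M$, and clipping the entries to $[0,p]$.

**Theorem 3.** *Let $X$ be binary with independent fibers and mean $M\in\mathcal M(\gamma,\kappa)$. If $mp\ge\log m$ and $m\ge r^3n/\gamma$, then*
$$\mathrm{MSE}(\tilde M)\le C\,\frac{p\kappa}m,\qquad \mathrm{SMSE}(\check M)\le C\,\frac pm\sqrt{\frac{\kappa r}\gamma}.$$

Both losses are also at most $p^2$. For constant $\gamma$, Theorem 3 therefore matches Theorem 1 throughout its range. In particular, at constant redundancy, every slice can be recovered with vanishing relative error if and only if $mp/\sqrt r\to\infty$. The corresponding threshold without side information is $r$.

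## 6. Conclusion

Side information remains valuable under arbitrary dependence across interactions. With enough diverse slices, it reduces the leading error term by a factor of $r$ on average and $\sqrt r$ for the worst slice. Neither factor can be improved. Three questions remain open:

1. **Computation on very sparse data.** We do not know whether a polynomial-time algorithm can reach the threshold $mp\approx\sqrt r$.
2. **Weak features.** Our bounds match at constant $\gamma_M$. We have not determined the optimal dependence on $\gamma_M$.
3. **Structured dependence.** Restrictions such as a covariance common to all fibers may allow better rates.

## A. Preliminaries

**Notation.** Write the thin SVD as $M_{(1)}=U\Sigma W^\top$. Split $W$ into $m\times r$ blocks $W^k$, so that $M^k=U\Sigma W^{k\top}$. The columns of $W^k$ lie in $V$. Let $W(b)$ be the $n\times r$ matrix with rows $b^\top W^k$. Substituting $x=\Sigma U^\top a$ in the definition of $w$ gives
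$$w(b)=\|W(b)\|_2^2. \tag{1}$$
If $\gamma_M\ge\gamma$, put $\lambda=\gamma m^2np^2/r$. This is a lower bound on $\sigma_r^2$ for both unfoldings, so
$$\|W^k\|_F^2\le\frac{\|M^k\|_F^2}\lambda\le\frac r{\gamma n},\qquad \|P_Ue_i\|^2\le\frac{\|e_i^\top M_{(1)}\|^2}\lambda\le\frac r{\gamma m}. \tag{2}$$
Each statement about mode 1 has a counterpart for mode 2, obtained by transposing the slices. For a tensor $S$, define
$$\|S\|_{\rm inj}^2=\max_{\|x\|=\|y\|=1}\sum_k(x^\top S^ky)^2 .$$

**Probabilistic tools.** In Facts 1 and 2, $N$ is an $m\times m$ matrix with independent mean-zero entries.

**Fact 1.** *If $\mathsf EN_{ij}^4\le K^4$, then $\mathsf E\|N\|_2^4\le CK^4m^2$.*

Latała (2005) gives $\mathsf E\|N\|_2\le CK\sqrt m$. The Hoffmann-Jørgensen inequality (Ledoux and Talagrand 1991, Theorem 6.20) gives $\mathsf E\|N\|_2^4\le C(\mathsf E\|N\|_2)^4+C\,\mathsf E\max_{ij}N_{ij}^4$, and the last expectation is at most $m^2K^4$.

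**Fact 2** (Bandeira and van Handel 2016, Corollary 3.12 and Remark 3.13). *If $|N_{ij}|\le1$ and $\mathsf EN_{ij}^2\le p$, then $\mathsf P(\|N\|_2\ge C\sqrt{mp}+x)\le2me^{-cx^2}$. Hence, if $mp\ge\log m$, then $(\mathsf E\|N\|_2^{2d})^{1/(2d)}\le C\sqrt{mp}$ for $1\le d\le\lceil\log m\rceil$.*

**Fact 3** (Talagrand's inequality; Massart 2000, Theorem 3). *Let $Z=\sup_t|\sum_if_{i,t}(\xi_i)|$, where the $\xi_i$ are independent and the family is separable. Suppose each summand has mean zero and absolute value at most $b$, and each sum has variance at most $v$. Then $\mathsf P(Z\ge2\mathsf EZ+C\sqrt{vx}+Cbx)\le e^{-x}$.*

The last two facts are standard net bounds, proved as in Vershynin (2018, Chapter 4).

**Fact 4.** *Let $N$ be $a\times b$ with $a\ge Cb$. Suppose its entries are independent, lie in $[-1,1]$, and have mean zero, except possibly for one constant column. Then $\|N^\top N-\mathsf EN^\top N\|_2\le a/32$ with probability at least $0.999$.*

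For a fixed unit vector $x$, $\|Nx\|^2$ is a sum of $a$ independent variables of bounded subexponential norm. Apply Bernstein's inequality and a union bound over a $1/4$-net of size $9^b$.

**Fact 5.** *If $S\in[-1,1]^{q\times q\times n}$ has independent mean-zero entries, then $\|S\|_{\rm inj}^2\le C(q+n)$ with probability at least $0.999$.*

Apply Hoeffding's inequality to $\sum_kz_k\,x^\top S^ky$, with a union bound over $1/6$-nets of the three unit spheres.

**Orthogonal sums.** Scaling a tensor, or embedding its row and column spaces isometrically, leaves $\kappa^*$ unchanged. We also need the following.

**Lemma 1.** *Let $M=M'+M''$, where the summands have orthogonal mode-1 column spaces and orthogonal mode-2 column spaces. Then the nonzero singular values of each unfolding of $M$ are those of the two summands together, and $\kappa^*_M\le\kappa^*_{M'}+\kappa^*_{M''}$.*

*Proof.* The matrices $M'_{(1)}$ and $M''_{(1)}$ have orthogonal column spaces and orthogonal row spaces. This gives the first claim, and also $\|a^\top M_{(1)}\|^2=\|a^\top M'_{(1)}\|^2+\|a^\top M''_{(1)}\|^2$. By the triangle inequality,
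$$\Big(\sum_k(a^\top M^kb)^2\Big)^{1/2}\le\sqrt{w'(b)}\,\|a^\top M'_{(1)}\|+\sqrt{w''(b)}\,\|a^\top M''_{(1)}\|.$$
Cauchy–Schwarz now gives $w\le w'+w''$, so $\Omega'+\Omega''$ is feasible for $M$. ∎

## B. Proof of Proposition 1

We have $\sum_j\|W(e_j)\|_F^2=\|W\|_F^2=r$, and each $W(e_j)$ has rank at most $\min(n,r)$. By (1), $\kappa_M\ge r/\min(n,r)$. If the slices are proportional, each $W(e_j)$ has rank at most one, so $\kappa_M=r$.

Taking $b=e_j$ in the definition of $\kappa_M^*$ shows that $\kappa_M\le\kappa_M^*$. Also,
$$\|W(b)x\|^2\le\|P_Vb\|^2\sum_k\|W^kx\|^2=\|P_Vb\|^2\|x\|^2 .$$
So $\Omega=P_V$ is feasible, and $\kappa_M^*\le r$.

In the segment model, neither $\gamma_M$ nor $\kappa_M^*$ depends on the segment size, so take $m=r$. Write $M^k=\frac p2(\mathbf{11}^\top+\Xi^k)$, where the entries of $\Xi$ are uniform on $[-1,1]$. Fact 4, applied to the $rn\times(r+1)$ matrix $[\mathbf 1,\Xi_{(1)}^\top]$, gives
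$$\|a^\top M_{(1)}\|^2\ge cp^2rn\big((\mathbf 1^\top a)^2+\|a\|^2\big).$$
With the same bound for mode 2, this shows $\gamma_M\ge c$. Fact 5 gives
$$\sum_k(a^\top M^kb)^2\le Cp^2\big(n(\mathbf 1^\top a)^2(\mathbf 1^\top b)^2+(r+n)\|a\|^2\|b\|^2\big).$$
Hence $\Omega=C\big(\frac1r\mathbf{11}^\top+\frac{r+n}{rn}I\big)$ is feasible. Its trace is $C(2+r/n)$. ∎

## C. Proof of Theorem 1

We construct a random tensor whose fibers can each be generated from at most two informative coin flips.

### C.1. Step 1: The Tensor

Let $h=\lceil\kappa/4\rceil\le r/2$. Take $s=1$ for the MSE bound and $s=\lfloor\sqrt{r/(2h)}\rfloor$ for the SMSE bound. Put
$$t=hs,\qquad q=r-1-t,\qquad \ell=\lfloor m/(4t)\rfloor,\qquad \ell'=\lfloor m/(4q)\rfloor .$$
Then $hs^2\le r/2$, $s\le2n$ and $q\ge r/4$. Both $t\ell$ and $q\ell'$ lie in $[m/8,m/4]$. In the MSE case $t\ge\kappa/4$, and in the SMSE case $t\ge c\sqrt{\kappa r}$. Define
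$$\eta^2=\min\Big(\frac1{16},\frac1{160p\ell}\Big),\qquad \eta'^2=\min\Big(\frac1{16},\frac1{80p\ell'^2}\Big).$$

Draw the following objects, using independent uniform signs throughout:

- a $t\ell\times t$ matrix $\Theta$ with entries $\pm\frac12\pm\eta$;
- a $q\times q$ matrix $\Theta'$ with entries $\pm\frac12\pm\eta'$;
- sign matrices $S^2,\dots,S^n$ of size $s\times s$, and $S'^1,\dots,S'^n$ of size $q\times q$.

The estimator is told every sign except those multiplying $\eta$ and $\eta'$. Let $Z=I_t\otimes\mathbf 1_\ell$ and $Z'=I_q\otimes\mathbf 1_{\ell'}$, and let $\circ$ denote the entrywise product. Define
$$A^1=\Theta Z^\top,\qquad A^k=\tfrac1s\,\Theta(I_h\otimes S^k)Z^\top\quad(k\ge2),\qquad B^k=Z'(\Theta'\circ S'^k)Z'^\top .$$
All entries lie in $[-1,1]$. Finally, let
$$T^k=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes\begin{pmatrix}A^k&0\\0&B^k\end{pmatrix},$$
padded with zeros to size $m\times m$, and set $M^k=\frac p2(\mathbf{11}^\top+T^k)$.

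### C.2. Step 2: Membership in the Class

Apply Fact 4 to $\Theta$ and to the transposed unfoldings of $S$ and $\Theta'\circ S'$. Apply Fact 5 to the latter two tensors. For $\Theta'\circ S'$ we condition on $\Theta'$, whose entries have absolute value at least $1/4$. If $C_0$ is large, all seven conclusions hold on an event $\mathcal G$ of probability at least $0.99$.

On $\mathcal G$, we have $cmI\preceq\Theta^\top\Theta\preceq CmI$. Both $\sum_kS^kS^{k\top}$ and $\sum_kS^{k\top}S^k$ dominate $csnI$. Since $Z^\top Z=\ell I$, both unfoldings of $A$ have rank $t$, with squared nonzero singular values at least
$$\lambda_A:=\frac{cm\ell n}s\ge\frac{cm^2n}{8hs^2}\ge\frac{cm^2n}{4r}.$$
The tensor with slices $I_h\otimes S^k$ has the same injective norm as $S$, because this norm equals $\max_{\|z\|=1}\|\sum_kz_kS^k\|_2$. Let $P$ project onto the column space of $Z$. Using $s\le 2n$,
$$\sum_k(a^\top A^kb)^2\le\|a\|^2\Big(\frac{Cm\ell n}{s^2}\|Pb\|^2+\|A^1b\|^2\Big).$$
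In the definition of $w$ we may restrict $a$ to the column space of $A_{(1)}$, where the denominator is at least $\lambda_A\|a\|^2$. So $\Omega=(C/s)P+A^{1\top}A^1/\lambda_A$ is feasible. Its trace is at most $C(h+r/n)\le C\kappa$. The transposed argument is the same, so $\kappa^*_A\le C\kappa$.

Similarly, both unfoldings of $B$ have rank $q$, with squared nonzero singular values at least $c\ell'^2qn$, which is of order $m^2n/r$. Also $\|B\|^2_{\rm inj}\le C\ell'^2(q+n)$. Thus $C(q+n)/(qn)$ times a rank-$q$ projection is feasible, and $\kappa_B^*\le C(1+r/n)$.

The rows and columns of each part of $T^k$ sum to zero. Lemma 1 therefore applies to the constant part, the $A$ part and the $B$ part of $M$. Their ranks add to $r$, so $M\in\mathcal M(c_0,C_0\kappa)$ on $\mathcal G$.

### C.3. Step 3: The Data

A *$\theta$-coin* is a random sign with mean $\theta$. Independently for each pair $(i,j)$, let the whole fiber of $X$ be zero with probability $1-p$. Otherwise set $X^k_{ij}=(1+\zeta^k)/2$, where $\zeta$ is drawn as follows.

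- **In a copy of $A$.** Index the columns of $\Theta$ by $[h]\times[s]$, and let $(g,b)$ be the group that $Z$ assigns to product $j$. Let $\zeta^1$ be a $\Theta_{i,(g,b)}$-coin. Draw $a$ uniformly from $[s]$, flip one $\Theta_{i,(g,a)}$-coin $y$, and set $\zeta^k=yS^k_{ab}$ for all $k\ge2$.
- **In a copy of $B$.** Let $a,b$ be the groups of $i,j$. Flip one $\Theta'_{ab}$-coin $y$ and set $\zeta^k=yS'^k_{ab}$ for all $k$.
- **Elsewhere.** Use fair signs.

In the negated copies, replace $\zeta$ by $-\zeta$. Given $M$, the fibers are independent and $\mathsf E\zeta^k=T^k_{ij}$, so $X$ has mean $M$.

### C.4. Final Steps

Tell the estimator which coins were flipped and how they landed. The choice of coins does not depend on the hidden signs. An entry $\theta$ of $\Theta$ is flipped $4(p\ell+p\,s\ell/s)=8p\ell$ times in expectation.

Since $|\theta|\le3/4$, one flip has Kullback–Leibler divergence at most $(2\eta)^2/(1-9/16)\le10\eta^2$ between the two possible values of $\theta$. The total divergence is at most $1/2$. By Pinsker's inequality, any test between the two values errs with probability at least $1/4$. So any estimate has $\mathsf P(|\hat\theta-\theta|\ge\eta)\ge1/4$, and
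$$\mathsf E[(\hat\theta-\theta)^2\mathbf 1_{\mathcal G}]\ge\eta^2/5 .$$
An entry of $\Theta'$ is flipped $4p\ell'^2$ times in expectation, so the same bound holds for it with $\eta'$.

Every entry of $A^1$ is an entry of $\Theta$. If $s=1$, the same is true of every $A^k$ up to a known sign. Every entry of $B^k$ is an entry of $\Theta'$ up to a known sign. Each block has at least $m^2/64$ entries. Hence, for $k=1$, and for all $k$ when $s=1$,
$$\frac1{m^2}\mathsf E\big[\|\hat M^k-M^k\|_F^2\mathbf 1_{\mathcal G}\big]\ge cp^2(\eta^2+\eta'^2)\ge c\min\Big\{p^2,\ p\Big(\frac tm+\frac{r^2}{m^2}\Big)\Big\}.$$
The supremum over the class is at least this average over the prior. Substituting the two values of $t$ proves both bounds. ∎

## D. Proofs of Theorems 2 and 3

We first describe the error in the estimated subspaces. We then bound the error of projection and repair for arbitrary subspaces.

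### D.1. Step 1: The Subspace Error

**Lemma 2.** *Let $Y=U\Sigma W^\top+E$, where the first term is a thin SVD of rank $r$ with smallest singular value $\nu$. Let $Q$ project onto the orthogonal complement of the top $r$ left singular vectors of $Y$. Then $\|QU\|_2\le2\|E\|_2/\nu$, and*
$$QU\Sigma=-QEW+R,\qquad\|R\|_2\le2\|E\|_2^2/\nu .$$

*Proof.* Let $Q'$ be the corresponding projection for the right singular vectors. Then $QY=YQ'$, and this matrix has norm $\sigma_{r+1}(Y)\le\|E\|_2$. So $QU\Sigma W^\top$ and $U\Sigma W^\top Q'$ have norm at most $2\|E\|_2$. It follows that $\|QU\|_2$ and $\|Q'W\|_2$ are at most $2\|E\|_2/\nu$. The identity holds with $R=QYW=(QY)(Q'W)$. ∎

We apply this with $E=\epsilon_{(1)}$. Row $i$ of $EW$ is $\sum_j\epsilon_{ij}^\top W(e_j)$, a sum of independent mean-zero vectors. By (1),
$$\mathsf E\|EW\|_F^2\le\sum_{i,j}\mathsf E\|\epsilon_{ij}\|^2\,w(e_j)\le\sigma^2mn\,\kappa_M. \tag{3}$$
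Only the total variance of each fiber enters here, which is why its joint law does not matter. Also $\|E\|_2^2\le\sum_k\|\epsilon^k\|_2^2$, so
$$\mathsf E\|E\|_2^4\le\sigma^4m^2n^2. \tag{4}$$

### D.2. Step 2: Projection and Repair

**Lemma 3.** *Under Assumption 1, run Stages 2 and 3 with any $r$-dimensional subspaces $\hat U,\hat V$, which may depend on $X$. Put $Q_1=I-P_{\hat U}$ and $Q_2=I-P_{\hat V}$. For any random decompositions $Q_1M^k=L_1+G_1$ and $Q_2M^{k\top}=L_2+G_2$,*
$$\mathsf E\|\hat M^k-M^k\|_F^2\le C\,\mathsf E\Big[\sigma^2(r^2+m)+\sigma^2m\big(\|Q_1U\|_F^2+\|Q_2V\|_F^2\big)+\sum_{i=1}^2\big(\sigma\sqrt m\,\|L_i\|_*+\|G_i\|_F^2\big)\Big].$$
*If $L_1=L_2=0$, the bound also holds without Stage 3.*

*Proof.* Let $N$ be the matrix nearest to $\epsilon^k$ in Frobenius norm among those with operator norm at most $\tau/2$. Put $f=\|\epsilon^k-N\|_F$.

As a function of $\epsilon^k$, $f$ is convex and has subgradients of Frobenius norm at most one. With $\bar\epsilon^k$ an independent copy, the Efron–Stein inequality gives
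$$\operatorname{Var}f\le\mathsf E\max_{i,j}(\epsilon^k_{ij}-\bar\epsilon^k_{ij})^2\le4\mathsf E\|\epsilon^k\|_2^2\le4\sigma^2m .$$
Markov's inequality gives $\mathsf P(f>0)\le1/16$, so $(\mathsf Ef)^2\le\mathsf Ef^2/16$. Hence $\mathsf Ef^2\le5\sigma^2m$.

Let $\Pi(Y)=Y-P_{\hat U}YP_{\hat V}$. This is an orthogonal projection on matrices, and $\|\Pi(N)\|_2\le\tau$. We have
$$\hat M^k-M^k=P_{\hat U}\epsilon^kP_{\hat V}+\big[\mathrm{soft}_\tau(\Pi(X^k))-\Pi(M^k)\big]. \tag{5}$$

For the first term in (5), write
$$N=P_UNP_V+(I-P_U)N+P_UN(I-P_V).$$
Since the dimensions agree, $\|P_{\hat U}(I-P_U)\|_F=\|Q_1U\|_F$, and likewise for $V$. Therefore
$$\|P_{\hat U}\epsilon^kP_{\hat V}\|_F\le2f+\|P_U\epsilon^kP_V\|_F+\tfrac\tau2\big(\|Q_1U\|_F+\|Q_2V\|_F\big).$$
The entries of $\epsilon^k$ are independent, so $\mathsf E\|P_U\epsilon^kP_V\|_F^2\le\sigma^2r^2$.

For the second term, note that $\Pi(M^k)=Q_1M^k+P_{\hat U}M^kQ_2=L+G$, where $L=L_1+P_{\hat U}L_2^\top$ and $G=G_1+P_{\hat U}G_2^\top$. Recall that $\mathrm{soft}_\tau(Y)$ minimizes $\frac12\|Y-\cdot\|_F^2+\tau\|\cdot\|_*$. Let $\hat L=\mathrm{soft}_\tau(L+G+\Pi(N))$. As in Koltchinskii et al. (2011), comparing the objective at $\hat L$ and at $L$ gives
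$$\|\hat L-L-G\|_F^2\le\|G\|_F^2+2\langle\Pi(N),\hat L-L\rangle+2\tau\|L\|_*-2\tau\|\hat L\|_*\le\|G\|_F^2+4\tau\|L\|_* .$$
Soft thresholding is a proximal map, hence nonexpansive, so $\|\mathrm{soft}_\tau(\Pi(X^k))-\hat L\|_F\le f$. Combining these bounds proves the inequality. Without Stage 3, the bracket in (5) is $-L-G$, which proves the last claim. ∎

### D.3. Final Steps for Theorem 2

Write $\gamma=\gamma_M$ and $\kappa=\kappa_M$. We treat mode 1, as mode 2 is identical. Lemma 2 and (4) give
$$\sigma^2m\,\mathsf E\|Q_1U\|_F^2\le\frac{4\sigma^4m^2nr}\lambda=\frac{4\sigma^4r^2}{\gamma p^2},\qquad \mathsf E\|R\|_2^2\le\frac{4\sigma^4nr}{\gamma p^2}. \tag{6}$$
Lemma 2 also gives $Q_1M^k=-Q_1EWW^{k\top}+RW^{k\top}$.

For the SMSE, let $L_1$ and $G_1$ be these two terms. The nuclear norm of a product is at most the product of the Frobenius norms. By (2), (3) and (6),
$$\mathsf E\|L_1\|_*\le\mathsf E\|EW\|_F\,\|W^k\|_F\le\sigma\sqrt{\frac{m\kappa r}\gamma},\qquad \mathsf E\|G_1\|_F^2\le\frac{4\sigma^4r^2}{\gamma^2p^2}.$$

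For the MSE, take $L_1=0$ and $G_1=Q_1M^k$ in every slice. Then
$$\sum_k\mathsf E\|Q_1M^k\|_F^2=\mathsf E\|Q_1U\Sigma\|_F^2\le2\sigma^2mn\kappa+\frac{8\sigma^4nr^2}{\gamma p^2}.$$

Substituting into Lemma 3 proves both bounds. The term $\sigma^2m$ is absorbed because $\kappa\ge1$ and $\gamma\le1$. ∎

### D.4. Proof of Theorem 3

The idea is that, for a fixed core tensor $S$, fitting all $r$ features of every customer and product is a rank-one problem for a larger block matrix. We bound that matrix and then take a union bound over cores.

Put $\mu^2=r/(\gamma m)$. Call a pair $F,B\in\mathbb R^{m\times r}$ *admissible* if $\|F\|_F,\|B\|_F\le1$ and their rows satisfy $\|F_i\|\le\sqrt p+\mu$ and $\|B_j\|\le\mu$. For $S\in\mathbb R^{r\times r\times n}$, define
$$\Lambda(S)=\sup_{F,B\ \rm admissible}\sum_k\langle\epsilon^k,FS^kB^\top\rangle,\qquad\Lambda=\sup_{\|S\|_{\rm inj}\le1}\Lambda(S).$$

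**Lemma 4.** *Under the hypotheses of Theorem 3, $\mathsf E\Lambda^2\le Cmnp$.*

*Proof.* Fix $S$ with $\|S\|_{\rm inj}\le1$, and write $S(z)=\sum_kz_kS^k$. Then $\|S(z)\|_2\le\|z\|$. The sum defining $\Lambda(S)$ equals $\sum_{i,j}F_i^\top S(\epsilon_{ij})B_j$. It is therefore at most the operator norm of the $mr\times mr$ matrix with blocks $S(\epsilon_{ij})$.

Let $g_{ij}$ be independent uniform signs, and let $H$ have blocks $g_{ij}S(\epsilon_{ij})$. By symmetrization, $\mathsf E\Lambda(S)\le2\mathsf E\|H\|_2$. Let $H_0$ be the $m\times m$ matrix with entries $g_{ij}\|\epsilon_{ij}\|$.

Expand $\operatorname{tr}(HH^\top)^d$ over closed walks. Each product of signs has nonnegative mean. Each product of blocks has trace at most $r$ times the product of the corresponding $\|\epsilon_{ij}\|$. Hence
$$\mathsf E\|H\|_2^{2d}\le r\,\mathsf E\operatorname{tr}(H_0H_0^\top)^d\le rm\,\mathsf E\|H_0\|_2^{2d}.$$
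Fact 2 applies to $H_0/\sqrt n$. Taking $d=\lceil\log m\rceil$ gives $\mathsf E\Lambda(S)\le C\sqrt{mnp}$.

For admissible $F,B$, the summands $F_i^\top S(\epsilon_{ij})B_j$ are independent, with total variance at most $np$. Since $1/m\le p$, each is bounded in absolute value by
$$b:=\sqrt n\,\mu(\sqrt p+\mu)\le\frac{2r}\gamma\sqrt{\frac{np}m}.$$
The unit ball of $\|\cdot\|_{\rm inj}$ has a $1/2$-net of size $5^{r^2n}$. As $\Lambda(\cdot)$ is a seminorm, $\Lambda$ is at most twice its maximum over the net. Fact 3 and a union bound give
$$(\mathsf E\Lambda^2)^{1/2}\le C\big(\sqrt{mnp}+\sqrt{np\cdot r^2n}+b\,r^2n\big).$$
This is at most $C\sqrt{mnp}$ because $m\ge r^3n/\gamma$. ∎

**The MSE bound.** Let $D=\tilde M-M$. Optimality of $\tilde M$ gives $\|D\|_F^2\le2\langle\epsilon,D\rangle$. Suppose that $\|D\|_F^2\ge mnp$, and decompose
$$D^k=(I-P_U)\tilde M^k+P_U\tilde M^k(I-P_V)+P_UD^kP_V. \tag{7}$$

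We first factor $\tilde M$, marking its associated objects with tildes. Take a feasible $\Omega$ of trace at most $\kappa$. Since $\tilde w(b)=\tilde w(P_{\tilde V}b)$, the matrix $P_{\tilde V}\Omega P_{\tilde V}$ is also feasible. Write it as $BB^\top$, where $B\in\mathbb R^{m\times r}$ has columns in $\tilde V$ and $\|B\|_F^2\le\kappa$.

By (1), $\|\tilde W(b)\|_2\le\|B^\top b\|$ for all $b$. So the matrices $S^k=\tilde W^{k\top}(B^\top)^+$, where $+$ is the pseudoinverse, satisfy $\tilde W^{k\top}=S^kB^\top$ and $\|S\|_{\rm inj}\le1$. The first term of (7) is then $FS^kB^\top$, with
$$F=(I-P_U)\tilde M_{(1)}\tilde W=(I-P_U)D_{(1)}\tilde W .$$
We have $\|F\|_F\le\|D\|_F$. By (2), applied to both $M$ and $\tilde M$,
$$\|F_i\|\le p\sqrt{mn}+\mu\|D\|_F\le(\sqrt p+\mu)\|D\|_F,\qquad\|B_j\|\le\mu\sqrt\kappa .$$
Thus $(F/\|D\|_F,\,B/\sqrt\kappa)$ is admissible. The first term of (7) contributes at most $\sqrt\kappa\,\Lambda\|D\|_F$ to $\langle\epsilon,D\rangle$.

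The same argument in mode 2 writes the transpose of the second term as $F'S'^k(P_UB')^\top$. The matrix $P_UB'$ has Frobenius norm at most $\sqrt\kappa$, and by (2) its rows have norm at most $\mu\sqrt\kappa$. This term contributes at most $\sqrt\kappa\,\Lambda'\|D\|_F$, where $\Lambda'$ is defined from the transposed noise.

The third term contributes at most $\Gamma\|D\|_F$, where $\Gamma^2=\sum_k\|P_U\epsilon^kP_V\|_F^2$ has mean at most $nr^2p\le mnp$. In all cases, then,
$$\|D\|_F\le\sqrt{mnp}+2\sqrt\kappa\,(\Lambda+\Lambda')+2\Gamma .$$
Lemma 4 gives $\mathsf E\|D\|_F^2\le C\kappa mnp$, which is the MSE bound.

**The SMSE bound.** If $mp<\sqrt{\kappa r/\gamma}$, the claimed bound exceeds $p^2$ and follows from clipping. Otherwise, apply Lemma 3 with the subspaces of $\tilde M$, taking $G_1=G_2=0$. We have $Q_1M_{(1)}=-Q_1D_{(1)}$, so $L_1=-Q_1D_{(1)}WW^{k\top}$. By (2),
$$\mathsf E\|L_1\|_*\le\mathsf E\|D\|_F\,\|W^k\|_F\le C\sqrt{\frac{mp\kappa r}\gamma},\qquad\mathsf E\|Q_1U\|_F^2\le\frac{\mathsf E\|D\|_F^2}\lambda\le\frac{C\kappa r}{\gamma mp}.$$
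The same bounds hold in mode 2, and clipping cannot increase the error. Hence
$$\mathsf E\|\check M^k-M^k\|_F^2\le C\Big(p(r^2+m)+\frac{\kappa r}\gamma+mp\sqrt{\frac{\kappa r}\gamma}\Big)\le Cmp\sqrt{\frac{\kappa r}\gamma}.\qquad∎$$

## E. Proof of Proposition 2

Let $m_0=\lfloor m/2\rfloor$ and $u=\mathbf 1_{m_0}/\sqrt{m_0}$. Take $M^k=\operatorname{diag}(A^k,B^k)$, padded with zeros, where
$$A^1=m_0uu^\top,\qquad A^k=r^{-1/2}m_0uu^\top\quad(k\ge2).$$
Let $B$ be a block as in Section C, with $q=r-1$, that satisfies the bounds of Section C.2. The tensor $A$ has rank one, with squared singular value $\nu^2=m_0^2(1+(n-1)/r)$. This is of order $m^2n/r$. By Lemma 1, $\gamma_M\ge c$ and $\kappa_M^*\le C$.

Add the same standard Gaussian matrix $N$ to each of $A^2,\dots,A^n$, and add no other noise. Let $E$ be the unfolded noise of this block, and let $W$ be the right singular vector of $A_{(1)}$. Then
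$$EW=\frac{(n-1)m_0}{\nu\sqrt r}\,Nu,$$
and the coefficient is of order $\sqrt n$. So with probability at least $1/2$,
$$\|E\|_2\le3\sqrt{mn},\qquad\|(I-P_u)EW\|\ge c\sqrt{mn}.$$

Work on this event. The second singular value of the noisy block is at most $\|E\|_2$. For $m\ge Cr$, this is less than its first singular value and less than every nonzero singular value of $B_{(1)}$. So $\hat U$ is spanned by the column space of $B_{(1)}$ and the top left singular vector $\hat u$ of the noisy block.

Let $Q=I-P_{\hat u}$. Lemma 2 gives $\|P_u-P_{\hat u}\|_2=\|Qu\|\le2\|E\|_2/\nu$, and then
$$\nu\|Qu\|\ge\|(I-P_u)EW\|-\frac{4\|E\|_2^2}\nu\ge\sqrt{mn}\,\big(c-C\sqrt{r/m}\big).$$
Hence $\|Qu\|^2\ge cr/m$ once $m/r$ is large enough. The columns of the estimate of $M^1$ lie in $\hat U$, so its squared error is at least $m_0^2\|Qu\|^2\ge cmr$. Taking expectations and dividing by $m^2$ completes the proof. ∎
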